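\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\df}{\Diamond^{+}}
\newcommand{\db}{\Diamond^{-}}
\newcommand{\U}{\,\mathcal{U}}
\newcommand{\Si}{\,\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mn}[1]{\mathsf{#1}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Pb}{\Pi_{\leftrightarrow}}
\newcommand{\Pf}{\Pi_{\rightarrow}}
\newcommand{\bgn}{\mathsf{begin}}
\newcommand{\fin}{\mathsf{end}}

\title{The Cost of Inconsistency Handling in Propositional DatalogMTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

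\begin{document}
\maketitle

\begin{abstract}
Bienvenu, Bourgaux and Khodadaditaghanaki showed by means of finite automata that, in propositional DatalogMTL over the integers, the brave, CQA and intersection semantics based on subset repairs have tractable data complexity. In this paper, we determine how far that result can be improved. First, we find the worst-case size of the automata when the time constants of a fixed propositional program are multiplied by $w$. The optimal number of nondeterministic states is $2^{\Theta(w\log w)}$ for brave, $2^{2^{\Theta(w\log w)}}$ for intersection, and $2^{2^{2^{\Theta(w)}}}$ for CQA. For deterministic automata, intersection is the most expensive of the three. Second, we ask whether, for a given propositional program over the integers, the intersection semantics returns the CQA answers on every dataset over the extensional predicates. We prove this problem \textsc{3ExpSpace}-complete when numbers are written in binary. Third, assuming the Exponential Time Hypothesis, we give the optimal dependence of the running time on $w$ and locate the precision of timestamps at which tractability ends over the rationals.
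\end{abstract}

\section{Introduction}

DatalogMTL \cite{Brandt18} adds metric temporal operators to Datalog and has become a standard rule language for timestamped data and streams \cite{WalegaIJCAI19,WalegaAAAI19}. Such data often contradicts the rules. The usual remedy is to reason with \emph{repairs}, the maximal consistent subsets of the data. A query holds under the \emph{consistent query answering (CQA)} semantics if it follows from all repairs \cite{Arenas99}, under the \emph{brave} semantics if it follows from one of them \cite{BR13}, and under the \emph{intersection} semantics if it follows from their common part \cite{Lembo10}. The last of these is commonly used as a sound and cheaper approximation of CQA.

Bienvenu, Bourgaux and Khodadaditaghanaki \cite{BBK25} brought these semantics to DatalogMTL, along with finer repairs that shrink or split time intervals (see also \cite{Khoda26}). They found CQA intractable in the non-recursive, core and linear fragments. Their Proposition~10 gives the exception: for propositional programs over $\Z$, all three semantics based on subset repairs are in \textsc{PTime} in data complexity. The proof starts from the automata of Wa{\l}\c{e}ga et al.\ \cite{WalegaKR20} and repeatedly projects and complements them. No size bounds are given. With the subset construction for each complementation, one gets towers of exponentials of heights two (brave), three (CQA) and five (intersection) in the largest number of the program. It is natural to ask how much of this growth is necessary, what the automata can decide about a program, and whether the result survives on the dense timeline.

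In this paper, we answer these questions. After some preliminaries, we show in Section~\ref{sec:aut} that the optimal heights are one (brave), three (CQA) and two (intersection). Table~\ref{tab} gives the precise bounds. They show that a deterministic device reading the data once can need far more memory for the intersection semantics than for the CQA semantics that it approximates. In Section~\ref{sec:exact}, we consider the problem of deciding whether this approximation is exact on all extensional datasets, and prove it \textsc{3ExpSpace}-complete over $\Z$. The results of these two sections need no complexity assumption. In Section~\ref{sec:time}, we turn to running time, with lower bounds under the Exponential Time Hypothesis (ETH). For a fixed propositional program over $\Q$, CQA stays tractable on instances of size $n$ whose timestamps have a common denominator at most $\varepsilon\log\log n$, for a suitable $\varepsilon>0$. Under ETH, this fails for some program at $13\log\log n$.

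\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
 & NFA states & Monitor memory (bits) & Time (up to $n^{O(1)}$)\\
\midrule
brave & $2^{\Theta(w\log w)}$ & $2^{\Theta(w\log w)}$ & $2^{\Theta(w\log w)}$\\
intersection & $2^{2^{\Theta(w\log w)}}$ & $2^{2^{\Theta(w\log w)}}$ & $2^{\Theta(w\log w)}$\\
CQA & $2^{2^{2^{\Theta(w)}}}$ & $2^{2^{\Theta(w)}}$ & $2^{2^{\Theta(w)}}$\\
\bottomrule
\end{tabular}
\caption{Cost of entailment for a fixed propositional program whose time constants are multiplied by $w$, on instances of size $n$ with integer endpoints. Upper bounds hold for every program, and lower bounds for one fixed program. Only the lower bounds on time assume ETH.}
\label{tab}
\end{table}

Outside temporal reasoning, the closest work concerns treewidth. Hankala et al.\ \cite{Hankala24} give fixed-parameter algorithms for CQA in databases. Hecher \cite{Hecher22} obtains a tight $2^{\Theta(k\log k)}$ bound for normal answer set programs of treewidth $k$. We borrow his local orderings, and as in his work, our factors $\log w$ come from the acyclicity of derivations. Doubly exponential lower bounds in the treewidth are known for problems at the second level of the polynomial hierarchy \cite{LMM18} and for some graph problems in \textsc{NP} \cite{Foucaud24}. Our \textsc{3ExpSpace} lower bound uses nested counters in the manner of \cite{Stockmeyer74,SVW87}, with the maximality of repairs in the role of a quantifier. We are not aware of earlier lower bounds on automata for repair-based semantics in DatalogMTL, or of earlier results on its exactness problem.

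The appendix contains complete proofs.

\section{Preliminaries: DatalogMTL and Repairs}

\paragraph{Syntax}
The timeline is $\Z$ or $\Q$, and results hold for both unless we say otherwise. Intervals have their endpoints in the timeline or at $\pm\infty$, and $\{t\}$ abbreviates $[t,t]$. A \emph{range} $\varrho$ is an interval with endpoints in $\mathbb{N}\cup\{\infty\}$. \emph{Literals} are built from propositions $P$ by
\[
A ::= P\mid\top\mid\boxplus_\varrho A\mid\boxminus_\varrho A\mid\df_\varrho A\mid\db_\varrho A\mid A\U_\varrho A\mid A\Si_\varrho A .
\]
A \emph{program} $\Pi$ is a finite set of rules $H\leftarrow A_1\land\dots\land A_m$, where the $A_i$ are literals and $H$ is $\bot$ or a proposition preceded by zero or more boxes. Thus \emph{all programs are propositional}. A proposition of $\Pi$ is \emph{extensional} if it occurs in no head. A \emph{dataset} is a finite set of \emph{facts} $P@\iota$, with $P$ a proposition of $\Pi$ and $\iota$ a non-empty interval. As in \cite{BBK25}, datasets are in \emph{normal form}: the intervals of two distinct facts on the same proposition never have an interval as their union.

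\paragraph{Semantics}
An interpretation says which propositions hold at each timepoint. At time $t$, the literal $\boxplus_\varrho A$ (resp.\ $\df_\varrho A$) holds if $A$ holds at every (resp.\ some) $t'$ with $t'-t\in\varrho$. The literal $A\U_\varrho A'$ holds if $A'$ holds at some such $t'$ and $A$ holds throughout $(t,t')$. The operators $\boxminus$, $\db$ and $\mathcal S$ are their mirror images. A \emph{model} of $\D$ and $\Pi$ makes each fact true throughout its interval and satisfies each rule at all times. The dataset $\D$ is \emph{$\Pi$-consistent} if there is a model, and $(\D,\Pi)\models Q@\iota$ if $Q$ holds throughout $\iota$ in all models. We assume that the empty dataset is $\Pi$-consistent. Since all operators are monotone, the rules without $\bot$ have a least model over any dataset, reached by (transfinite) iteration.

\paragraph{Repairs and queries}
A \emph{repair} of $\D$ is an inclusion-maximal $\Pi$-consistent subset of $\D$. These are the $s$-repairs of \cite{BBK25}. Fix a proposition $Q$ of $\Pi$. An \emph{instance} is a pair $(\D,\iota)$ with $\iota$ a non-empty interval, and its size is measured with numbers in binary. The query $Q@\iota$ is entailed under the \emph{brave}, \emph{CQA} or \emph{intersection} semantics if it follows, with $\Pi$, from some repair, from every repair, or from the intersection of all repairs, respectively. Intersection entailment implies CQA entailment, which implies brave entailment.

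\paragraph{Scaling}
We write $\|\Pi\|$ for the length of $\Pi$ with numbers in unary, and $\Pi[w]$ for the result of multiplying all range endpoints by a positive integer $w$. For fixed $\Pi$ we have $\|\Pi[w]\|=O(w)$. For example, a program written in hours becomes $\Pi[60]$ when the data is stamped in minutes. An instance is \emph{integral} if its finite endpoints are integers. Logarithms are in base two.

\section{Automata for Repair-Based Semantics}\label{sec:aut}

We first fix how automata read integral instances. The \emph{cells} of $\Z$ are the sets $\{t\}$, and the cells of $\Q$ are the sets $\{t\}$ and $(t,t+1)$, for $t\in\Z$.

\begin{definition}[Encodings and monitors]
Let $(\D,\iota)$ be an integral instance. Take consecutive cells $c_0,\dots,c_d$, $d\geq1$, such that each interval of the instance contains all or none of the cells up to $c_0$, and all or none of the cells from $c_d$ on. The instance is \emph{encoded} by the word $\sigma_0\dots\sigma_d$, where $\sigma_j$ records the propositions that $\D$ asserts on $c_j$, whether $c_j\subseteq\iota$, whether $c_j$ is a point, and whether $j=0$ or $j=d$.

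A nondeterministic finite automaton (NFA) is \emph{for} a semantics if it accepts an encoding exactly when the query is entailed. A \emph{monitor} is a deterministic such automaton. Its \emph{memory} is the logarithm of its number of states.
\end{definition}

By normal form, the facts of $\D$ correspond to the maximal runs of a proposition in the word.

\subsection{Upper Bounds}\label{sec:upper}

\begin{proposition}\label{prop:upper}
Let $k=\|\Pi\|$. There is an NFA with $2^{O(k\log k)}$ states for the brave semantics, one with $2^{2^{O(k\log k)}}$ states for the intersection semantics, and one with $2^{2^{O(k)}}$ states for the \emph{complement} of the CQA semantics.
\end{proposition}

The subset construction then gives the remaining upper bounds in the first two columns of Table~\ref{tab}. The savings over \cite{BBK25} have two sources. We recognize entailment by guessing a derivation, which avoids complementing an automaton for models. We also verify a property of all facts simultaneously at the price of a single exponential.

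\subsection{Lower Bounds}\label{sec:lower}

All lower bounds in Table~\ref{tab} hold for the following program $\Pb$, whose only temporal operators are diamonds.
\begin{align*}
X&\leftarrow W\land\db_{\{2\}}X &
X&\leftarrow \df_{\{2\}}W\land\df_{\{2\}}X\quad(\ast)\\
X&\leftarrow C &
\bot&\leftarrow C\land\db_{(0,1]}C\\
A_i'&\leftarrow A_i\land X\quad(i=1,2) &
X&\leftarrow O\land\db_{[1,3]}A_1'\land\db_{[1,3]}A_2'\\
\bot&\leftarrow K\land X &
X&\leftarrow O\land\db_{[1,3]}K\\
G'&\leftarrow G\land X &
Q&\leftarrow\db_{[0,\infty)}G'
\end{align*}
Let $\Pf$ be $\Pb$ without the rule $(\ast)$. This program only passes information towards the future.

\begin{proposition}\label{prop:lower}
The following hold for all sufficiently large $w$.
\begin{enumerate}
\item[(i)] For the brave semantics and $\Pb[w]$, every NFA has $2^{\Omega(w\log w)}$ states, and every monitor has $2^{\Omega(w\log w)}$ bits of memory.
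\item[(ii)] For the intersection semantics and $\Pb[w]$, every NFA has $2^{2^{\Omega(w\log w)}}$ states, and every monitor has $2^{2^{\Omega(w\log w)}}$ bits of memory.
\item[(iii)] For the CQA semantics and either $\Pb[w]$ or $\Pf[w]$, every NFA has $2^{2^{2^{\Omega(w)}}}$ states, and every monitor has $2^{2^{\Omega(w)}}$ bits of memory.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof sketch]
The rules for $W$ provide $\Theta(w)$ wires that run along the timeline, and the data connects them by gates. A derivation can travel back and forth on these wires, so two distant parts of the data can check that they agree on a \emph{permutation} of $\Theta(w)$ wires. This gives (i). For (ii), the late part of the data specifies a set of permutations, which determines the early facts that survive in the intersection. For (iii), a repair can omit a fact only if adding that fact alone causes a contradiction. Each omitted fact therefore has all the wires to itself, and a single repair can compare two strings of $2^{\Theta(w)}$ bits.
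\end{proof}

For comparison, classical consistency and entailment for $\Pf[w]$ can be monitored with $O(w)$ bits, by storing the last $3w$ time units of the least model and a few flags. CQA thus adds two exponentials to the memory. For $\Pb[w]$, Propositions~\ref{prop:upper} and~\ref{prop:lower}(ii) show that replacing CQA by the intersection semantics \emph{increases} the memory superpolynomially.

The proof cuts an encoding at a timepoint and uses only that each side is determined by the part of the instance on that side. It therefore also applies to the encodings of \cite{BBK25}. Moreover, all facts in our hard instances are punctual, so the lower bounds in Table~\ref{tab} also hold for the interval-based and pointwise repairs defined there.

\section{Comparing the CQA and Intersection Semantics}\label{sec:exact}

The intersection semantics may miss CQA answers \cite[Proposition~1]{BBK25}. A user who relies on it would like to know whether this can happen for the program at hand. In this section the timeline is $\Z$.

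\begin{definition}[Exactness]
The pair $(\Pi,Q)$ is \emph{exact} if, for every dataset over the extensional propositions of $\Pi$ and every $\iota$, CQA entailment of $Q@\iota$ implies intersection entailment of $Q@\iota$.
\end{definition}

\begin{example}
Let $\Pi$ consist of $\bot\leftarrow\mn{Open}\land\mn{Closed}$ and $Q\leftarrow\db_{[0,5]}\mn{Open}$. Then $(\Pi,Q)$ is exact. Indeed, one repair keeps all $\mn{Closed}$-facts, and its $\mn{Open}$-facts belong to every repair. Adding the rule $Q\leftarrow\db_{[0,5]}\mn{Closed}$ destroys exactness, as the dataset $\{\mn{Open}@\{0\},\mn{Closed}@\{0\}\}$ shows.
\end{example}

The automata of Section~\ref{sec:aut} decide exactness, and no method does essentially better.

\begin{proposition}\label{prop:exact}
For propositional programs over $\Z$, deciding whether $(\Pi,Q)$ is exact is \textsc{3ExpSpace}-complete when numbers are written in binary, and \textsc{2ExpSpace}-complete when they are written in unary.
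\end{proposition}
\begin{proof}[Proof sketch]
For hardness, a dataset describes a tiling of triply exponential width, in which each tile carries its column number. A repair that falsifies $Q$ must point to an error, such as two mismatching tiles of the same column. The column numbers are too long for the program to compare. But the repair must omit one fact for each of their bits, and its maximality forces the two numbers to agree on that bit.

A dataset might cheat by leaving out the facts with which repairs point to errors. To prevent this, we make every constraint depend on a proposition $S$. An inconsistent dataset then has a repair that drops $S$ and keeps everything else. That repair entails $Q$ only if none of the required facts is missing.
\end{proof}

\section{Time Complexity Analysis}\label{sec:time}

We use ETH \cite{IPZ01} through its consequence that 3SAT with $v$ variables cannot be solved in time $2^{o(v)}$.

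\subsection{Results for Integral Instances}

\begin{proposition}\label{prop:time}
Let $k=\|\Pi\|$. On integral instances of size $n$, brave and intersection entailment can be decided in time $2^{O(k\log k)}n^{O(1)}$, and CQA entailment in time $2^{2^{O(k)}}n^{O(1)}$.

Under ETH, with $w$ part of the input, neither brave nor intersection entailment for $\Pb[w]$ can be decided in time $2^{o(w\log w)}n^{O(1)}$, and CQA entailment for $\Pb[w]$ or $\Pf[w]$ cannot be decided in time $2^{2^{o(w)}}n^{O(1)}$.
\end{proposition}

So the intersection semantics regains its advantage over CQA when the data can be read more than once.

\subsection{Results for Rational Timestamps}

The \emph{resolution} of an instance over $\Q$ is the least common denominator of its finite endpoints. Reasoning with $\Pi$ at resolution $w$ amounts to reasoning with $\Pi[w]$ on an integral instance. This lets us say how far the tractability result of \cite{BBK25} extends to the dense timeline.

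\begin{proposition}\label{prop:dense}
Let $f:\mathbb{N}\to\mathbb{N}$ be non-decreasing, with $f(n)$ computable in time $n^{O(1)}$. Consider data complexity over $\Q$, restricted to instances whose size $n$ and resolution $w$ satisfy $w\leq f(n)$.
\begin{enumerate}
\item[(i)] If $f(n)=O(\log n/\log\log n)$, brave and intersection entailment are in \textsc{PTime} for every propositional program. If $f(n)\log\log n/\log n\to\infty$, then under ETH neither is in \textsc{PTime} for $\Pb$.
\item[(ii)] For every propositional program there is $\varepsilon>0$ such that CQA entailment is in \textsc{PTime} if $f(n)\leq\varepsilon\log\log n$ for large $n$. If $f(n)\geq13\log\log n$ for large $n$, then under ETH it is not in \textsc{PTime} for $\Pf$.
\item[(iii)] If $f(n)=\lceil13\log n\rceil$, CQA entailment for $\Pf$ is co\textsc{NP}-complete, whereas classical consistency and entailment are in \textsc{PTime} for every propositional program.
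\end{enumerate}
\end{proposition}

\section{Conclusion and Future Work}

The three semantics have the same data complexity in propositional DatalogMTL over $\Z$, but they depend very differently on the time constants of the program. The three exponentials in the CQA automaton of \cite{BBK25} are necessary, while one exponential can be saved for brave and three for intersection. Testing whether intersection and CQA agree on all extensional datasets is \textsc{3ExpSpace}-complete, and under ETH tractability extends to $\Q$ only for very coarse timestamps.

Several questions remain. Our hardness proof for exactness needs datasets to be extensional, and we do not know the complexity when they may mention every proposition. It would be useful to find fragments in which exactness is cheap to test. Finally, our lower bounds use recursion and punctual ranges, and smaller monitors may exist when either is forbidden.

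\appendix

\section{Proofs for Section~\ref{sec:upper}}

Fix $\Pi$ and $Q$, and let $k=\|\Pi\|$. We first turn an encoding into a finite Horn theory with $O(k)$ atoms per position. The use of cells and of B\"uchi conditions follows \cite{WalegaIJCAI19}. We write $A_j$ for the atom $(A,j)$.

\begin{lemma}\label{lem:horn}
There are a set $V$ of $O(k)$ symbols, including $e$ and $g$, and for each letter $\sigma$ a set $H_\sigma$ of definite Horn clauses over $V\times\{-1,0,1\}$, computable in time $2^{O(k)}$, with the following property. Let $u=\sigma_0\dots\sigma_d$ encode $(\B,\iota)$, and let $H(u)$ be the union over $j$ of $H_{\sigma_j}$ shifted by $j$. Then $H(u)\models e_d$ iff $\B$ is $\Pi$-inconsistent. If $\B$ is $\Pi$-consistent, then $H(u)\models g_d$ iff $(\B,\Pi)\models Q@\iota$.
\end{lemma}
\begin{proof}
\emph{Step 1: auxiliary rules.} Replace $\bot$ by a fresh proposition $F$. Using further fresh propositions, add
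\[
e\leftarrow\db_{[0,\infty)}\df_{[0,\infty)}F,\qquad
Q'\leftarrow\boxminus_{[0,\infty)}Q,\qquad
Q''\leftarrow\boxplus_{[0,\infty)}Q,
\]
and add $P\leftarrow\df_{[0,\infty)}P^{<}$ and $P\leftarrow\db_{[0,\infty)}P^{>}$ for each $P$ of $\Pi$. Represent $\B$ by asserting $P$ on $c_j$ when $P\in\sigma_j$, $P^<$ on $c_0$ when $P\in\sigma_0$, and $P^>$ on $c_d$ when $P\in\sigma_d$. In the least model, $e$ holds everywhere if $\B$ is $\Pi$-inconsistent, and nowhere otherwise. In the latter case, $Q$ holds exactly where it is entailed.

\emph{Step 2: unit ranges.} Name all subliterals by fresh propositions. The rule $\boxplus_\varrho B\leftarrow A$ is equivalent to $B\leftarrow\db_\varrho A$, and symmetrically for $\boxminus$, so heads can be made atomic. From now on we discuss the future operators only. Let $\varrho'$ be $\varrho$ with its right endpoint replaced by $\infty$. On both timelines,
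\begin{align*}
B\U_\varrho C&\equiv\df_\varrho C\land B\U_{\varrho'}C,\\
B\U_{[a,\infty)}C&\equiv B\U_{(a,\infty)}C\lor(\boxplus_{(0,a)}B\land\df_{\{a\}}C),\\
B\U_{(a,\infty)}C&\equiv\boxplus_{(0,a]}B\land\df_{\{a\}}(B\U_{(0,\infty)}C).
\end{align*}
For the first equivalence from right to left, take the earlier of the two witnesses.

A range with largest finite endpoint $b$ is a union of sets $\{i\}$ and $(i,i+1)$ with $i\leq b$, and possibly $[b+1,\infty)$. A box or diamond over it is the conjunction or disjunction over these pieces. Each piece is moved to $0$ by using the shifted copies $B^0=B$ and $B^{i+1}\leftarrow\df_{\{1\}}B^i$ of the operand. Also, $\df_{[0,\infty)}B\equiv B\lor\top\U_{(0,\infty)}B$. Disjunctions are expressed by several rules.

This takes $O(b+1)$ new propositions per operator, hence $O(k)$ in total, and preserves the least model on the old propositions. Every temporal rule can now be written $A\leftarrow L$, where $A$ is fresh and heads no other rule, and $L$ is one of
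\[
\df_{\{1\}}B,\quad\df_{(0,1)}B,\quad\boxplus_{(0,1)}B,\quad B\U_{(0,\infty)}C,\quad\boxplus_{[0,\infty)}B
\]
or a mirror image of one of them.

\emph{Step 3: grounding on cells.} These operators preserve the property of being constant on every cell, so the least model has this property. Extend the numbering $c_j$ to all $j\in\Z$, and read $A_j$ as ``$A$ holds on $c_j$''. The non-temporal rules and the first three operators become Horn clauses on at most three consecutive cells. The rule $A\leftarrow B\U_{(0,\infty)}C$ becomes the following clauses, whose least solution is the truth set of its body:
\begin{itemize}
\item over $\Z$: $A_j\leftarrow C_{j+1}$ and $A_j\leftarrow B_{j+1}\land A_{j+1}$;
\item over $\Q$, if $c_j$ is a point: $A_j\leftarrow A_{j+1}$;
\item over $\Q$, if $c_j$ is open: $A_j\leftarrow B_j\land C_j$, $A_j\leftarrow B_j\land C_{j+1}$ and $A_j\leftarrow B_j\land B_{j+1}\land A_{j+1}$.
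\end{itemize}
The rule $A\leftarrow\boxplus_{[0,\infty)}B$ becomes $A_j\leftarrow B_j\land A_{j+1}$ for all $j$, together with the infinite clauses $A_j\leftarrow\bigwedge_{i\geq j}B_i$ for $j\geq d$ only. Its mirror image gets infinite clauses for $j\leq0$ only. In each case, the clauses imply the rule and hold in the least model. So the least model is unchanged.

The data of Step 1 gives unit clauses. For the query, add $g_j\leftarrow g_{j-1}\land Q_j$ for $0\leq j\leq d$, with the following adjustments. The conjunct $g_{-1}$ is dropped. The conjunct $Q_j$ is dropped if $c_j\not\subseteq\iota$. Otherwise it is replaced by $Q'_0$ if $j=0$ and by $Q''_d$ if $j=d$. Then $g_d$ is derived iff $Q$ holds throughout $\iota$.

\emph{Step 4: removing the infinite ends.} Assign to position $j\in[0,d]$ its data and query clauses, and all finite clauses that come from rules and lie within the cells $j-1,j,j+1$. Up to a shift, this set depends only on $\sigma_j$. Let the \emph{right part} consist of the clauses that come from rules and mention only cells $\geq d$. Define the \emph{left part} in the same way with cells $\leq0$. Every unassigned clause belongs to one of these parts.

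The right part shares with the other clauses only atoms of the cells $d$ and $d+1$. Replace it by all definite clauses over these atoms that it entails, and assign them to position $d$. Treat the left part symmetrically. The new clauses are sound. Conversely, the least model of the resulting finite theory extends to a model of the old theory, because closing it under the two parts adds no shared atom. So the same atoms of the cells $-1,\dots,d+1$ are derived.

It remains to compute the new clauses. In the presence of the clauses $A_j\leftarrow B_j\land A_{j+1}$, the infinite clauses for $A$ hold iff $A_j\lor\neg B_j$ holds for infinitely many $j\geq d$. Hence the models of the right part are the infinite paths that satisfy a generalized B\"uchi condition in a graph with $2^{O(k)}$ vertices, namely the valuations of two consecutive cells with their kinds. Each of the $2^{O(k)}$ candidate clauses is tested by an emptiness check in time $2^{O(k)}$.
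\end{proof}

The second part of the next lemma uses local orderings as in \cite{Hecher22}.

\begin{lemma}\label{lem:nfa}
Let $a\in V$. The condition $H(u)\not\models a_d$ is recognized by an NFA with $2^{O(k)}$ states, and the condition $H(u)\models a_d$ by an NFA with $2^{O(k\log k)}$ states.
\end{lemma}
\begin{proof}
Let $V_j=V\times\{j-1,j,j+1\}$. The first NFA guesses a model of $H(u)$ that falsifies $a_d$, storing its restriction to $V_j$ at position $j$.

The second NFA guesses at position $j$ a list of distinct atoms of $V_j$. Consecutive lists must agree on $V_j\cap V_{j+1}$, both in their elements and in their order. The NFA checks that $a_d$ is listed. It also checks that each listed atom is, at some position $j$, the head of a clause of that position whose body atoms come earlier in the list. One flag per atom suffices for this, so there are at most $(3|V|)!\cdot2^{O(k)}$ states.

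If $H(u)\models a_d$, listing atoms in the order of a derivation gives an accepting run. Conversely, take an accepting run. Two linear orders that agree on their common elements have a common linear extension, and $V_{j+1}$ meets $V_0\cup\dots\cup V_j$ only inside $V_j$. By induction on $j$, all the lists extend to a single finite linear order. By induction along that order, every listed atom is derivable.
\end{proof}

We also need the following version of the bimachine construction \cite{Schutz61}.

\begin{lemma}\label{lem:marks}
Let $\mathfrak A$ be an NFA with $N$ states that reads words in which one position carries a mark from a set $M$. There is an NFA with $4^N$ states that reads an unmarked word $u$ together with a set $M_j\subseteq M$ at each position $j$, and accepts iff, for all $j$,
\[
M_j=\{\mu\mid\mathfrak A\text{ accepts $u$ with the mark $\mu$ at position $j$}\}.
\]
\end{lemma}
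\begin{proof}
The states are pairs $(F,G)$ of sets of states of $\mathfrak A$. A pair is initial if $F$ is the set of initial states, and final if $G$ is the set of final states. There is a transition from $(F,G)$ to $(F',G')$ on $(\sigma,M')$ if $F'$ is the set of $\sigma$-successors of $F$, $G$ is the set of $\sigma$-predecessors of $G'$, and $M'$ consists of those $\mu$ for which $\sigma$ marked by $\mu$ leads from a state of $F$ to a state of $G'$. In an accepting run, $F$ must be the set of states reachable on the prefix read so far, and $G$ the set of states that accept the remaining suffix. These sets form a run exactly when each $M_j$ is as stated.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We designate a fact of $\D$ on the proposition $P$ by a mark $P$ at the first position of its run. A subset $\B\subseteq\D$ is given by marking all its facts. With $2^{O(k)}$ states, an automaton can check that marks designate facts and can produce, letter by letter, the encoding of $(\B,\iota)$ or of $(\B\cup\{\varphi\},\iota)$ for a further marked fact $\varphi$. It can then run the NFAs of Lemma~\ref{lem:nfa} on these encodings.

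\emph{Brave.} Guess $\B\subseteq\D$ and check that it derives $g_d$ but not $e_d$. This is correct because every consistent subset extends to a repair. It takes $2^{O(k\log k)}$ states.

\emph{Intersection.} A fact $\varphi$ is missing from some repair iff there is a consistent $\B\subseteq\D$ such that $\B\cup\{\varphi\}$ is inconsistent. For a marked $\varphi$, this is recognized by an NFA $\mathfrak A_{\mn{out}}$ with $2^{O(k\log k)}$ states. Guess the set of all such facts, verify the guess by Lemma~\ref{lem:marks}, and check that the other facts derive $g_d$. This takes $2^{2^{O(k\log k)}}$ states.

\emph{CQA.} A set $\R\subseteq\D$ is a repair iff it is consistent and equals $\{\varphi\in\D\mid\R\cup\{\varphi\}\text{ is consistent}\}$. Given $\R$ and a marked $\varphi$, consistency of $\R\cup\{\varphi\}$ is recognized with $2^{O(k)}$ states. Guess $\R$, verify the equality by Lemma~\ref{lem:marks}, and check that $\R$ derives neither $e_d$ nor $g_d$. This recognizes non-entailment with $2^{2^{O(k)}}$ states.
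\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Scripts and Their Datasets}

A \emph{script} is a finite sequence of \emph{lines} over a set of variables. The possible lines appear in the left column below. Each variable is \emph{alive} on an interval of lines that contains all its occurrences, by default the smallest one. A script \emph{uses $m$ registers} if at most $m$ variables are alive on each line. We can then greedily give each variable a register in $\{1,\dots,m\}$ so that variables alive on the same line get distinct registers.

Let $w\geq2m$. \emph{Row} $r\geq1$ consists of the timepoints $2wr+2i$, one for each register $i$. Line number $\ell$ occupies the rows $2\ell-1$ and $2\ell$. The \emph{points} of a variable are the timepoints of its register in the rows of the lines on which it is alive. The \emph{dataset of the script} has a punctual $W$-fact at every point of a variable except its first. It also has the following punctual facts for each line.
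\begin{center}
\begin{tabular}{lll}
\toprule
Line & First row & Second row\\
\midrule
$\mn{choose}\ a$ & $C$ at $a$ & \\
$\mn{choose}\ a,b$ & $C$ at $a$ and at $b$ & \\
$c\leftarrow a\land b$ \ (a \emph{gate}) & $A_1$ at $a$, $A_2$ at $b$ & $O$ at $c$\\
$\bot\leftarrow a$ \ (a \emph{test} of $a$) & $K$ at $a$ & \\
$c\leftarrow\mn{not}\ a$ \ (a \emph{test} of $a$ with \emph{output} $c$) & $K$ at $a$ & $O$ at $c$\\
$\mn{goal}\ a$ & $G$ at $a$ & \\
$\mn{trigger}\ a$ & $C$ and $G$ at $a$ & \\
\bottomrule
\end{tabular}
\end{center}
The query is $Q@\{2w(r+1)\}$, where $r$ is the last row. All timestamps are even, so the dataset is in normal form on both timelines. We also write gates with any positive number of conjuncts. They are expanded into binary gates using two extra registers.

A line \emph{writes} the variables at which it puts $C$ or $O$, and \emph{reads} those at which it puts $A_1$, $A_2$, $K$ or $G$. A script is \emph{ordered} if every line that writes a variable precedes all other lines that read it. Variables that carry a $G$-fact are \emph{goals}. Facts on propositions other than $C$ and $K$ are \emph{structural}. A set of $C$-facts is \emph{admissible} if it has at most one fact from each line.

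For sets $I$ of $C$-facts and $J$ of $K$-facts, let $\cl(I,J)$ be the least set of variables that contains the variables of $I$ and the outputs of the tests in $J$, and is closed under the gates. Put $\cl(I)=\cl(I,\emptyset)$. The next two lemmas hold for $\Pb[w]$, and also for $\Pf[w]$ if the script is ordered.

\begin{lemma}\label{lem:sim}
The set consisting of $I$, $J$ and all structural facts is consistent iff $I$ is admissible and no fact of $J$ tests a variable in $\cl(I,J)$. In that case, it entails the query iff $\cl(I,J)$ contains a goal.
\end{lemma}
\begin{proof}
Two timepoints are at distance less than $w$ if they are in the same row, strictly between $w$ and $3w$ if they are in adjacent rows, and more than $3w$ otherwise. Hence, evaluated in a row, $\db_{(0,w]}$ sees exactly the earlier timepoints of that row, $\db_{[w,3w]}$ sees exactly the previous row, and a shift by $2w$ preserves the register.

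Consider the least model of the rules without $\bot$. The two rules for $W$ copy $X$ between consecutive points of the same variable. The other three rules for $X$ implement $I$, the gates and the outputs of $J$. By induction on derivations, in both directions, $X$ holds exactly at the points of the variables in $\cl(I,J)$. Without $(\ast)$, $X$ still travels from the point where a variable is written to all its later points. So, in an ordered script, $X$ has the same value as before wherever a variable is read. The claims now follow from the rules for $\bot$ and $Q$.
\end{proof}

Call a script \emph{layered} if its variables split into \emph{lower} and \emph{upper} ones such that each gate lies within one layer, $C$-facts and $K$-facts are at lower variables, and test outputs and goals are upper. A test of $a$ is \emph{safe} if $a\notin\cl(I)$ for all admissible $I$.

\begin{lemma}\label{lem:rep}\leavevmode
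\begin{enumerate}
\item[(a)] If the script has no tests, the query is bravely entailed iff $\cl(I)$ contains a goal for some admissible $I$.
\item[(b)] If the script is layered, the query is entailed under the intersection semantics iff a goal follows by upper gates from the outputs of the safe tests.
\item[(c)] Suppose that tests have no outputs, and that $\cl(I)$ contains no tested variable when $I$ is admissible and contains no $C$-fact of a trigger. Then CQA entailment fails iff there is a maximal such $I$ for which $\cl(I)$ contains no goal and, for the $C$-fact $\varphi$ of every trigger, $\cl(I\cup\{\varphi\})$ contains a tested variable.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:sim}, each repair consists of all structural facts and a maximal admissible set, and all such sets are repairs.

(b) In any subset of the dataset, the value of $X$ at lower variables depends neither on $K$-facts nor on facts at upper variables. The constraints concern lower variables only. So all facts at upper variables belong to every repair. By monotonicity and Lemma~\ref{lem:sim}, the $K$-fact of a safe test can be added to any consistent subset, so it also belongs to every repair.

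If a test is unsafe, witnessed by $I$, then $I$ and the structural facts extend to a repair, which cannot contain the $K$-fact of that test. Thus the intersection contains exactly the safe $K$-facts. These and the facts at upper variables determine $X$ at the upper variables.

(c) The $G$-facts do not affect consistency and so belong to every repair. A repair that does not entail the query therefore contains no $C$-fact of a trigger. It is then included in the set $\R_I$ formed by all structural facts, all $K$-facts and some maximal $I$ as in the statement. By assumption $\R_I$ is consistent, so the repair equals $\R_I$. Conversely, $\R_I$ is a repair iff no $C$-fact of a trigger can be added to it consistently. Lemma~\ref{lem:sim} turns this, and non-entailment of the query, into the stated conditions.
\end{proof}

\subsection{Three Building Blocks}

\paragraph{Selectors}
A \emph{selector} over a list of $n$ options starts with $\mn{choose}\ p_0$. For $j=1,\dots,n$, it continues with
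\[
\mn{choose}\ t_j,f_j;\qquad z_j\leftarrow p_{j-1}\land t_j;\qquad p_j\leftarrow p_{j-1}\land f_j,
\]
followed by lines called the \emph{body} of option $j$. Each selector has its own variables and adds $O(1)$ registers. We say that $I$ \emph{selects} option $j$ if $z_j\in\cl(I)$. An admissible set selects at most one option, and any option can be selected.

\paragraph{Acyclicity}
Let $L_1,\dots,L_q$ be lists of digraphs on $\{1,\dots,h\}$. The script $\mn{Acyc}(L_1,\dots,L_q)$ starts with $\mn{choose}\ y_{0,v}$ for every vertex $v$. For $i=1,\dots,q$, it then has a selector over $L_i$. The body of an option $E$ with selection variable $z$ consists of the gates
\[
y_{i,v}\leftarrow z\land y_{i-1,v}\land\bigwedge_{(v',v)\in E}x_{v'}\qquad(1\leq v\leq h).
\]
The script ends with $x_v\leftarrow y_{q,v}$ for every $v$, and $\mathit{ok}\leftarrow\bigwedge_vx_v$. It has polynomial size and uses $3h+O(1)$ registers.

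\begin{lemma}\label{lem:acyc}
If $I$ is admissible and $\mathit{ok}\in\cl(I)$, then $I$ selects one digraph from each list, and their union is acyclic. Conversely, every such selection is made by an admissible $I$ with $\mathit{ok}\in\cl(I)$.
\end{lemma}
\begin{proof}
To derive $x_v$, one must derive all $y_{i,v}$. This requires a selected digraph in each list, and an earlier derivation of $x_{v'}$ for each arc $(v',v)$ of a selected digraph. So the order in which the $x_v$ are derived is a topological order of the union. Conversely, let $I$ make the given selection and contain the $C$-facts of all $y_{0,v}$. Then the $x_v$ can be derived along a topological order.
\end{proof}

\paragraph{Buses}
A \emph{bus of length $\ell\geq1$} consists of variables $b_{i,0}$ and $b_{i,1}$ for $1\leq i\leq\ell$. Let $\nu\in\{0,1\}^\ell$. The phrase ``$y$ \emph{sends} $\nu$'' stands for the gates $b_{i,\nu_i}\leftarrow y$, for all $i$. The phrase ``$z$ \emph{forbids} $\nu$'' stands for the lines $a\leftarrow z\land\bigwedge_ib_{i,\nu_i}$ and $\bot\leftarrow a$, with $a$ fresh. If nothing is sent, $a$ is not derived. If exactly one string is sent, $a$ is derived iff $z$ is derived and that string is $\nu$.

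\subsection{Proof of Proposition~\ref{prop:lower}}

Each script below has two parts. Variables shared by the parts are kept alive on all lines, in fixed registers. Cutting the encoding between the two parts gives a word $uv$, where $u$ depends only on the first part and $v$ only on the second.

We use two standard arguments. First, suppose that all words $u_iv_i$ of a family must be accepted, and that for $i\neq j$ at least one of $u_iv_j$ and $u_jv_i$ must be rejected. Then accepting runs on the $u_iv_i$ are in distinct states at the cut, so an NFA has at least as many states as there are pairs. Such a family is a \emph{fooling set} \cite{Birget92}. Second, a monitor reaches distinct states on two prefixes that some suffix distinguishes.

\medskip\noindent\emph{(i) Brave.}
Let $\mathcal P$ be the set of the $h!$ directed Hamiltonian paths on $\{1,\dots,h\}$. The union of two of them is acyclic iff they are equal. For $L,L'\subseteq\mathcal P$, take $\mn{Acyc}(L,L')$ followed by $\mn{goal}\ \mathit{ok}$, and cut after the first selector. We can take $h=w/6-O(1)$, so $h!=2^{\Omega(w\log w)}$.

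By Lemmas~\ref{lem:rep}(a) and~\ref{lem:acyc}, the query is entailed iff $L\cap L'\neq\emptyset$. The pairs $(\{\pi\},\{\pi\})$ form a fooling set of size $h!$. Any two distinct sets $L$ are distinguished by a singleton $L'$, so a monitor has at least $h!$ bits.

\medskip\noindent\emph{(ii) Intersection.}
Let $\mathcal F$ be a family of non-empty subsets of $\mathcal P$, and let $L'\subseteq\mathcal P$. Let $L$ list the elements of each $S\in\mathcal F$ in turn, so that a path may occur several times. In $\mn{Acyc}(L,L')$, extend the body of each option of $L$, with selection variable $z$, by
\[
a\leftarrow z\land\mathit{ok};\qquad c\leftarrow\mn{not}\ a\qquad(a,c\text{ fresh}).
\]
For each $S\in\mathcal F$, accumulate the conjunction of the outputs $c$ of its options as they appear, and make the result a goal. This adds $O(1)$ registers. The script is layered, with the outputs and their conjunctions as upper variables. We again cut after the first selector.

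By Lemma~\ref{lem:acyc}, the test of an option $\pi$ is safe iff $\pi\notin L'$. By Lemma~\ref{lem:rep}(b),
\[
\text{the query is entailed}\quad\text{iff}\quad S\cap L'=\emptyset\text{ for some }S\in\mathcal F .
\]
The pairs $(\{S\},\mathcal P\setminus S)$ form a fooling set of size $2^{h!}-1$. Next, consider two distinct families whose members all have size $h!/2$. If $S$ belongs to just one of them, then $L'=\mathcal P\setminus S$ distinguishes them. So a monitor has at least $\binom{h!}{h!/2}\geq2^{h!/2}$ bits.

\medskip\noindent\emph{(iii) CQA.}
Take a bus of length $\ell$, and let $\mathcal T$ be the set of all functions $\{0,1\}^{\ell-1}\to\{0,1\}$. Let $\A=\{\alpha_1,\dots,\alpha_n\}$ and $\A'$ be subsets of $\mathcal T$.

The first part is a selector over $\A$, followed by $\mn{goal}\ p_n$. For each $s\in\{0,1\}^{\ell-1}$, the body of $\alpha_j$ contains, with fresh $y$ and $a$,
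\[
\mn{trigger}\ y;\qquad y\text{ sends }(s,\alpha_j(s));\qquad a\leftarrow y\land f_j;\qquad\bot\leftarrow a .
\]
The second part is a selector over $\A'$. In the body of $\beta\in\A'$, its selection variable forbids $(s,\beta(s))$ for every $s$. The script is ordered and satisfies the assumptions of Lemma~\ref{lem:rep}(c). It uses $2\ell+O(1)$ registers, so we can take $\ell=w/4-O(1)$.

Let $I$ be maximal as in that lemma. Its closure contains no goal iff $I$ picks $t_j$ for at least one $j$ in the first selector. If $I$ picks $f_j$, every trigger of $\alpha_j$ derives a tested variable. If $I$ picks $t_j$, the trigger of $\alpha_j$ for $s$ derives a tested variable iff $I$ selects some $\beta\in\A'$ with $\beta(s)=\alpha_j(s)$. At most one $\beta$ is selected, so this holds for all $s$ iff $I$ selects $\alpha_j$ in the second selector. Hence CQA entailment fails iff $\A\cap\A'\neq\emptyset$.

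The pairs $(\A,\mathcal T\setminus\A)$ form a fooling set of size $2^{|\mathcal T|}$, where $|\mathcal T|=2^{2^{\ell-1}}$. This gives both bounds. \qed

\section{Proofs for Section~\ref{sec:exact}}

\subsection{Upper Bounds of Proposition~\ref{prop:exact}}

The pair $(\Pi,Q)$ is not exact iff some encoding of an extensional instance is rejected both by the NFA for intersection entailment and by the NFA for CQA non-entailment. By Proposition~\ref{prop:upper}, these have at most $N=2^{2^{O(k\log k)}}$ states, where $k=\|\Pi\|$. By their construction, their transitions are computable in time $N^{O(1)}$. We guess the word letter by letter, check that it is such an encoding, and maintain the two sets of reachable states. By Savitch's theorem, deterministic space $N^{O(1)}$ suffices. With unary numbers, $k$ is the input size, and with binary numbers it is at most exponential in the input size.

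\subsection{Lower Bounds of Proposition~\ref{prop:exact}}

We treat binary numbers first. The input of our \emph{tiling problem} consists of $n$ in unary, a finite set $\Theta$ of tiles, relations $\mn{Hor},\mn{Ver}\subseteq\Theta^2$, and tiles $\theta_0,\theta_1$. Let $N=2^{2^n}$. A \emph{tiling} is a finite array of tiles with $2^N$ columns, in which horizontal and vertical neighbours satisfy $\mn{Hor}$ and $\mn{Ver}$, the first row starts with $\theta_0$, and the last row ends with $\theta_1$. Existence of a tiling is \textsc{3ExpSpace}-hard, by the standard encoding of machine configurations as rows \cite{Boas97}. We construct in polynomial time a pair $(\Pi,Q)$ that is exact iff there is no tiling. This suffices because the class is closed under complement.

\paragraph{A verifier for suffixes}
A \emph{candidate} is a word $\bgn\,v\,\fin$ with $v\in(\{0,1\}\cup\Theta)^*$. A \emph{block} is an \emph{address} of $N$ bits, least significant first, followed by a tile. A candidate is \emph{valid} if $v$ lists a tiling row by row, each tile forming a block with its column number in $\{0,\dots,2^N-1\}$. A \emph{marking} labels each position as marked ($1$) or unmarked ($0$).

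We define a deterministic machine $M$ that reads a non-empty suffix of a marked candidate once, from left to right. If the suffix starts with $\bgn$, then $M$ accepts iff one of the following holds.
\begin{enumerate}
\item[(a)] The word $v$ is not a non-empty sequence of blocks, or its first block is not $0^N\theta_0$, or its last block is not $1^N\theta_1$, or two consecutive tiles violate $\mn{Hor}$ although the address of the first is not $1^N$.
\item[(b)] The only marked position is an address bit outside the last block, and the corresponding bit of the next address is not the one obtained by adding $1$ modulo $2^N$.
\item[(c)] The only marked positions are two tiles $\theta,\theta'$, in this order, with $(\theta,\theta')\notin\mn{Ver}$. Moreover, exactly one block after that of $\theta$, up to and including that of $\theta'$, has address $0^N$.
\end{enumerate}
On any other suffix, $M$ accepts unless the following all hold: the suffix starts with $\delta\in[1,N]$ bits followed by a marked tile; there is a later marked tile; and the first bit of the suffix differs from bit number $N-\delta+1$ of the address of the next marked tile. If that address is malformed, $M$ accepts.

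These checks need a constant number of tiles and flags, and a constant number of counters up to $N$. For (b), recall that a bit flips iff all less significant bits are $1$. So $M$ can be given a work tape of $2^n$ cells between two end markers, a fixed tape alphabet, and a finite control computable in polynomial time.

\begin{lemma}\label{lem:verifier}
A candidate is invalid iff it has a marking for which $M$ accepts every non-empty suffix.
\end{lemma}
\begin{proof}
Let the candidate be invalid. If (a) holds, mark nothing. Otherwise, if some address is not the successor of the previous one, mark a bit as in (b). In both cases no tile is marked, so all suffixes are accepted. In the remaining case, two vertical neighbours violate $\mn{Ver}$, and we mark them. The whole word is accepted by (c). The other suffixes are accepted because the two addresses are equal.

Let the candidate be valid, and take a marking for which the whole word is accepted. Then (c) holds, so two tiles in consecutive rows are marked and violate $\mn{Ver}$. Their addresses must differ in some bit. The suffix that starts at this bit of the first address is rejected.
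\end{proof}

We next make $M$ consume one input letter per step. A \emph{padded candidate} is a candidate with blanks inserted between $\bgn$ and $\fin$. Marks on blanks are ignored. After each non-blank letter other than $\fin$, the machine updates and tests its counters while consuming blanks. If a non-blank letter arrives before it has finished, it accepts at once. Otherwise it skips blanks until the next letter, as it also does at the start. On $\fin$, it gives its verdict from its finite control. The updates take a bounded number of steps for fixed $n$, so Lemma~\ref{lem:verifier} gives:
\begin{enumerate}
\item[(V1)] Every padding of an invalid candidate has a marking for which all non-empty suffixes are accepted.
\item[(V2)] Every valid candidate has a padding in which, for every marking, some non-empty suffix is not accepted.
\end{enumerate}

Write a configuration of $M$ as a word of length $w=2^n+4$. It consists of the tape with its end markers, the scanned cell being tagged with the state, and a separator $\#$ on either side. The initial configuration consists of five runs of equal symbols. When $M$ consumes a letter $\gamma$ with label $\mu\in\{0,1\}$, a symbol $b\neq\#$ with neighbours $a$ and $c$ becomes a symbol $\mn{next}(a,b,c,\gamma,\mu)$.

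\paragraph{The program}
The extensional propositions are $S$, $Y$, $T_0$, $T_1$, and $E_\gamma$ for each letter $\gamma$ of padded candidates. For a padded candidate $u=u_0\dots u_r$, let
\[
\D_u=\{E_{u_j}@\{jw\},\ T_0@\{jw\},\ T_1@\{jw\},\ Y@\{jw\}\mid0\leq j\leq r\}.
\]
Write $\Diamond P$ for $\db_{[0,\infty)}\df_{[0,\infty)}P$, which says that $P$ holds somewhere. The program $\Pi$ has four groups of rules. The first group defines the query and the constraints:
\[
Q\leftarrow\Diamond\mn{Done},\qquad Q\leftarrow\Diamond S\land\Diamond Y,\qquad
\bot\leftarrow\Diamond S\land T_0\land T_1,\qquad\bot\leftarrow\Diamond S\land\Diamond Y\land\mn{Acc}.
\]
The second group, where $\gamma\notin\{\bgn,\fin\}$, is
\begin{align*}
\mn{Full}&\leftarrow E_\bgn\land T_0\land T_1\land Y,\\
\mn{Full}&\leftarrow\db_{\{w\}}\mn{Full}\land E_\gamma\land T_0\land T_1\land Y,\\
\mn{Done}&\leftarrow\db_{\{w\}}\mn{Full}\land E_\fin\land T_0\land T_1\land Y.
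\end{align*}
An extensional dataset derives $\mn{Done}$ somewhere iff its facts cover a translate of some $\D_u$.

The third group, where $P\neq S$ is extensional and $\gamma\neq\gamma'$, detects data outside such a translate:
\begin{align*}
\mn{Grid}&\leftarrow E_\bgn, & \mn{Acc}&\leftarrow P\land\df_{(0,\infty)}E_\bgn, & \mn{Acc}&\leftarrow P\land\db_{(0,w)}\mn{Grid},\\
\mn{Grid}&\leftarrow\db_{\{w\}}\mn{Grid}, & \mn{Acc}&\leftarrow P\land\db_{(0,\infty)}E_\fin, & \mn{Acc}&\leftarrow E_\gamma\land E_{\gamma'}.
\end{align*}

The fourth group simulates $M$. For each of the five runs of the initial configuration, with symbol $a$ on positions $[i,j]\subseteq[0,w-1]$, it contains $\boxplus_{[i,j]}Z_a\leftarrow Y$. It also contains $Z_\#\leftarrow\db_{\{w\}}Z_\#$, the rules
\[
Z_{\mn{next}(a,b,c,\gamma,\mu)}\leftarrow\db_{\{w+1\}}Z_a\land\db_{\{w\}}Z_b\land\db_{\{w-1\}}Z_c\land\db_{[w,2w-1]}E_\gamma\land\db_{[w,2w-1]}T_\mu
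\]
for $b\neq\#$, and $\mn{Acc}\leftarrow Z_b$ for every $b$ tagged with the accepting state. With binary numbers, $\Pi$ has polynomial size. Every dataset without $S$-facts is $\Pi$-consistent.

\begin{lemma}\label{lem:run}
Fix a marking $\mu_0\dots\mu_r$ of $u$. Let $\B$ consist of a non-empty set of $S$-facts, the $E$-facts of $\D_u$, and the facts $T_{\mu_j}@\{jw\}$. For $0\leq i\leq r$, the set $\B\cup\{Y@\{iw\}\}$ is $\Pi$-inconsistent iff $M$ accepts the marked suffix that starts at position $i$.
\end{lemma}
\begin{proof}
The propositions $T_0$ and $T_1$ never hold together, and the third group does not derive $\mn{Acc}$. So the set is inconsistent iff the fourth group derives $\mn{Acc}$. The $Y$-fact writes the initial configuration on $[iw,(i+1)w-1]$. From any time in $[(j+1)w,(j+2)w-1]$, the only multiple of $w$ at a past distance in $[w,2w-1]$ is $jw$. By induction on $j=i,\dots,r$, the $Z$-atoms on $[(j+1)w,(j+2)w-1]$ spell exactly the configuration after positions $i,\dots,j$ have been consumed. No other $Z$-atoms are derived, apart from later copies of $Z_\#$. The claim follows.
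\end{proof}

\paragraph{If there is a tiling, $(\Pi,Q)$ is not exact}
Take a valid candidate with a padding $u$ as in (V2), and let $\D=\D_u\cup\{S@\{0\}\}$. This dataset is in normal form and inconsistent. Since $\D_u$ is consistent, it is the only repair without $S$, and it entails $Q$ through $\mn{Done}$. A repair with $S$ and a $Y$-fact also entails $Q$.

Suppose that a repair contains $S$ and no $Y$-fact. Without $Y$, only the constraint on $T_0$ and $T_1$ can be violated. By maximality, the repair therefore contains all $E$-facts and exactly one $T$-fact at each position. By (V2) and Lemma~\ref{lem:run}, some $Y$-fact can be added consistently, which is a contradiction. So $Q@\{0\}$ is entailed under CQA.

The intersection of the repairs does not contain $S@\{0\}$. It does not contain $T_0@\{0\}$ either, because $\{S@\{0\},T_1@\{0\}\}$ extends to a repair. Hence it derives neither $\Diamond S$ nor $\mn{Full}$, and it does not entail $Q@\{0\}$.

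\paragraph{If there is no tiling, $(\Pi,Q)$ is exact}
Let $\D$ be any extensional dataset, possibly with non-punctual or unbounded intervals. If $\D$ is consistent, the two semantics agree. Assume that it is inconsistent, so that it has $S$-facts. It suffices to find a repair that entails $Q$ nowhere.

Let $\D^-$ be $\D$ without its $S$-facts. It is consistent. Since $S$ occurs only in the literal $\Diamond S$, adding any one $S$-fact makes it inconsistent. So $\D^-$ is a repair. If it does not derive $\mn{Done}$, we are finished. Otherwise, after a translation, $\D$ covers $\D_u$ for some padded candidate $u$, which must be invalid. Call a pair $(P,t)$ \emph{extra} if $P\neq S$, $\D$ asserts $P$ at $t$, and $P@\{t\}\notin\D_u$.

Let $\R$ consist of all $S$-facts and $E$-facts of $\D$, together with a maximal set of $T$-facts in which no $T_0$-fact overlaps a $T_1$-fact. We choose this set as follows. If some $T$-fact asserts an extra pair, we include one such fact. Otherwise the $T$-facts of $\D$ are exactly those of $\D_u$, and we follow the marking given by (V1). Since $\R$ has no $Y$-fact, it is consistent and entails $Q$ nowhere. No further $T$-fact can be added to it. It remains to show that $\R\cup\{\varphi\}$ is inconsistent for each $Y$-fact $\varphi\in\D$.
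\begin{itemize}
\item Suppose that $\R\cup\{\varphi\}$ asserts an extra pair $(P,t)$. Then $t<0$, or $t>rw$, or $t\in[0,rw]$ is not a multiple of $w$, or $t=jw$ and $P=E_\gamma$ with $\gamma\neq u_j$. As $\R$ contains all $E$-facts, the third group derives $\mn{Acc}$ in each case. Together with $S$ and $Y$, this gives a contradiction.
\item Otherwise, the $E$-facts of $\R$ are those of $\D_u$, its $T$-facts follow the marking of (V1), and $\varphi=Y@\{iw\}$ for some $i\in[0,r]$. Inconsistency follows from Lemma~\ref{lem:run}.
\end{itemize}
So $\R$ is the required repair. This proves \textsc{3ExpSpace}-hardness.

\paragraph{Unary numbers}
Take $N=2^n$ instead. The tiling problem is then \textsc{2ExpSpace}-hard, $M$ needs $n$ tape cells, and $w=n+4$. The same program now has polynomial size with unary numbers. \qed

\section{Proofs for Section~\ref{sec:time}}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
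\emph{Upper bounds.} An integral instance of size $n$ has an encoding made of $O(n)$ segments. Each segment is a power of a word of length at most two, with an exponent of $O(n)$ bits. The same holds when one fact is marked. By repeated squaring of Boolean transition matrices, an NFA with $N$ states can be run on this encoding in time $(Nn)^{O(1)}$. For the NFAs of Appendix~A, the matrix of a letter is computable in time polynomial in the stated bound on the number of states.

Proposition~\ref{prop:upper} now gives the bounds for brave and CQA. The first NFA of Lemma~\ref{lem:nfa} decides classical consistency and entailment in time $2^{O(k)}n^{O(1)}$. For the intersection semantics, run $\mathfrak A_{\mn{out}}$ once for each fact, delete the facts that it accepts, and test classical entailment.

\emph{Lower bounds for brave and intersection.} In the problem $m\times m$ \textsc{Clique}, we are given a graph on $\{1,\dots,m\}^2$ and ask for a clique with one vertex $(i,j)$ for each $i$. Under ETH, it has no algorithm running in time $2^{o(m\log m)}$ \cite[Theorem~2.4]{LMS18}.

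For $m\geq2$, we build lists of digraphs on the vertices $s_0,\dots,s_m,r_1,\dots,r_m$. One list contains only the path $s_0\to\dots\to s_m$. For each $i<i'$, a further list contains, for every edge $\{(i,j),(i',j')\}$, the digraph with arcs
\[
s_{j-1}\to r_i\to s_j\qquad\text{and}\qquad s_{j'-1}\to r_{i'}\to s_{j'} .
\]
If a selection uses both $(i,j)$ and $(i,j')$ with $j<j'$, its union has the cycle $r_i\to s_j\to\dots\to s_{j'-1}\to r_i$. Otherwise the selection describes a clique, and placing each $r_i$ between the corresponding $s_{j-1}$ and $s_j$ gives a topological order. So an acyclic selection exists iff the clique does.

The script $\mn{Acyc}$ for these lists has size $m^{O(1)}$ and allows $w=O(m)$. We apply Lemmas~\ref{lem:rep} and~\ref{lem:acyc}. If we append $\mn{goal}\ \mathit{ok}$, the query is bravely entailed iff the clique exists. If we append $c\leftarrow\mn{not}\ \mathit{ok}$ and $\mn{goal}\ c$, it is entailed under the intersection semantics iff no clique exists. Both lower bounds follow.

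\emph{Lower bound for CQA.} Take a CNF with $v$ variables and three literals per clause. Give the $2v$ literals distinct names of length $\ell=\lceil\log2v\rceil$, and use three buses of length $\ell$. For each clause, the script has a trigger that sends the name of its $i$th literal on bus $i$, for $i=1,2,3$. Then, for each variable $x$, it has the line $\mn{choose}\ x,\bar x$, after which each of $x$ and $\bar x$ forbids its own name on each bus.

The script is ordered and satisfies the assumptions of Lemma~\ref{lem:rep}(c). The maximal sets $I$ of that lemma are the truth assignments, and their closures contain no goal. Adding the trigger of a clause derives a tested variable iff the assignment satisfies the clause. So CQA entailment fails iff the formula is satisfiable.

The script uses $6\ell+O(1)$ registers, so we can take
\begin{equation}\label{eq:w}
w=12\log v+O(1).
\end{equation}
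An algorithm running in time $2^{2^{o(w)}}n^{O(1)}$ would then solve 3SAT in time $2^{v^{o(1)}}v^{O(1)}$, contrary to ETH.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Multiplying all timestamps by the resolution $w$ gives an integral instance for $\Pi[w]$, of polynomial size and with the same answers. The upper bounds in (i) and (ii) then follow from Proposition~\ref{prop:time}. In (iii), classical reasoning takes time $2^{O(w)}n^{O(1)}=n^{O(1)}$. So a repair that does not entail the query can be guessed and verified in polynomial time.

For the lower bounds, divide the timestamps of the instances in the previous proof by $w$. The results are instances for the fixed programs $\Pb$ and $\Pf$, of resolution at most $w$. We can enlarge them at will by adding $G$-facts at integer times after the query point, which changes no answer.

(i) Let $n_w$ be the least $n$ with $f(n)\geq w$. Fix $\delta>0$, and let $n=\lceil2^{\delta w\log w}\rceil$. For large $w$ we have $\log n/\log\log n\geq\delta w/2$, and hence $f(n)\geq w$ by the assumption on $f$. Thus $n_w=2^{o(w\log w)}$. Enlarging the instance to size at least $n_w$ and running a polynomial-time algorithm would solve $m\times m$ \textsc{Clique} in time $2^{o(m\log m)}$.

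(ii) Enlarge the instance to size at least $2^{2^{w/13}}$, so that $w\leq13\log\log n$. By \eqref{eq:w}, the size is then $2^{O(v^{12/13})}$. A polynomial-time algorithm would solve 3SAT in time $2^{O(v^{12/13})}$.

(iii) The instance has size $n\geq v$, so \eqref{eq:w} gives $w\leq13\log n$ for all large $v$. The construction is therefore a polynomial-time reduction from unsatisfiability.
\end{proof}

\end{document}
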